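\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KP}{\tilde{\mathcal K}_{\mathcal P}}
\newcommand{\KG}{\tilde{\mathcal K}_{G}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Recycling Randomness with Second Moments:\\ A Short Proof of the Moment Theorem for $\cP$-models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of \citet{CS16} that kernel estimators built from a recycled Gaussian vector have nearly the same moments as those built from a fully Gaussian matrix. The proof combines a second-moment computation for random signs with the Cauchy--Schwarz inequality for Gaussian densities. It treats all the nonlinearities at once and gives an explicit error bound, of order $n^{-1/2}$ for Circulant, Toeplitz and Hankel matrices. For deterministic models we obtain the whole theorem under a weaker hypothesis. For random models we obtain it whenever the number of features exceeds a constant independent of the dimension. With fewer features the published statement can fail. We give a counterexample, and prove the statement in that range under an additional condition on which the original argument also relies.
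\end{abstract}

\section{Introduction}

Take a $k\times n$ random matrix $W$ and a pointwise nonlinearity $f$, and embed $x\in\R^n$ as
\[
\Psi(x)=k^{-1/2}f(Wx).
\]
When the entries of $W$ are independent Gaussians, inner products of such embeddings estimate the Gaussian kernel \citep{RR07} or an arc-cosine kernel \citep{Cho09}, according to the choice of $f$. Structured matrices such as Fastfood \citep{LSS13} are much cheaper to apply, but their rows are dependent. \citet{CS16}, henceforth CS, described many such matrices by a single construction, the $\cP$-model. Their main result (Theorem~4.1 there) says that the dependence has little effect on any fixed moment of the kernel estimator.

The proof in CS first shows that preprocessing flattens the data with high probability. It then splits quadratic forms into independent sums by coloring a graph, applies Azuma's inequality to each color class, orthogonalizes by Gram--Schmidt, and truncates the Gaussian vector. Finally it estimates how the nonlinearity reacts to the resulting perturbation.

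The coherence-graph framework was developed further by \citet{CF16}. In \citet{Triple16} the graphs give way to matrix norms. That analysis still uses flattening and tail bounds, assumes in effect that the uni-coherence is zero, and compares probabilities of convex sets. Closest in spirit to our argument are two more specialized results. \citet{DS16} bound the variance of circulant sign features through a geometric covariance inequality for the sign function. \citet{BB26} study iterated Hadamard transforms using averaged moments and a Wasserstein comparison of Gaussians. For tail bounds specific to Fastfood, see \citet{MSW26}. We know of no later proof of the moment theorem for general $\cP$-models.

This paper makes three contributions.
\begin{itemize}
\item We prove the moment theorem without any of the steps listed above. A $d$th moment involves only $2d$ projections at a time, and these are jointly Gaussian once the preprocessing is fixed. We bound the mean square distance of their covariance from the identity, and Cauchy--Schwarz finishes the comparison. The nonlinearity need not be continuous or bounded.
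\item The same argument gives a bound valid in every dimension, with no chromatic numbers, logarithms or free parameters (Theorem~\ref{thm:explicit}).
\item We show that the published statement for random models needs a correction when the number of features is small, and we supply it (Theorems~\ref{thm:main} and~\ref{thm:lower}).
\end{itemize}
The tools are classical. Studying a random projection through the Gram matrix of a few randomly chosen vectors goes back to \citet{DF84}. Lemma~\ref{lem:gauss} is the standard Hellinger estimate for Gaussians; see \citet{DMR18} and the references there. Our counterexample uses a vector with two nonzero coordinates, a familiar hard input for one randomized Hadamard transform \citep[see][]{BB26}.

\section{Background and Preliminaries}

\subsection{Kernels and their Estimators}

If $W$ has rows $w_1^T,\dots,w_k^T$, the estimators of interest have the form
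\begin{equation}\label{eq:estimator}
\tilde{\mathcal K}(x,z)=\frac1k\sum_{a=1}^k\phi(w_a^Tx,\,w_a^Tz).
\end{equation}
The Gaussian kernel of bandwidth $\sigma$ uses $\phi(\xi,\zeta)=\cos((\xi-\zeta)/\sigma)$ or its complex version. The arc-cosine kernels use $\phi(\xi,\zeta)=f(\xi)f(\zeta)$, where $f$ is the step, sign or ReLU function. We allow any measurable $\phi:\R^2\to\mathbb C$ with $|\phi(\xi,\zeta)|\le1+\xi^2+\zeta^2$. As in CS, the data lie in the Euclidean unit ball.

\subsection{Hadamard Matrices and Signed Averages}

Throughout, $n\ge4$ and $H$ is an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$. A \emph{sign matrix} is a diagonal matrix with independent uniform $\pm1$ diagonal entries. We write $\|A\|_F$ for the Frobenius norm and $\diag(A)$ for the diagonal part of $A$, and we put
\[
\widehat A=H^T\diag(A)H,\qquad\text{so that}\qquad \widehat A_{rs}=\sum_{l=1}^nH_{lr}H_{ls}A_{ll}.
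\]
Every entry of $\widehat A$ is thus a signed average $\frac1n\sum_l\pm A_{ll}$, and every diagonal entry equals $\tr(A)/n$.

For random models we also need the inequality of \citet{H63}: an average of $n$ independent variables with values in $[-c,c]$ differs from its mean by more than $\lambda$ with probability at most $2e^{-n\lambda^2/(2c^2)}$.

\section{Structured Matrices from Gaussian Vectors}

\subsection{The $\cP$-model}

We first recall the definitions of CS. A maximum over an empty set is zero.

\begin{definition}[$\cP$-model and its structural constants]
A $\cP$-model is a list of matrices $P_1,\dots,P_m\in\R^{t\times n}$ whose columns have unit length. It turns a standard Gaussian vector $g\in\R^t$ into the block $S[\cP]$ with rows $g^TP_1,\dots,g^TP_m$. Write $A^{ij}=P_i^TP_j$; all its entries lie in $[-1,1]$.
\begin{itemize}
\item The \emph{coherence} $\mu$ is given by $\mu^2=\max_{i\le j}\frac1n\sum_{r<s}(A^{ij}_{rs})^2$.
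\item The \emph{coherence graph} $\mathcal G_{ij}$ has a vertex $\{r,s\}$ whenever $r\ne s$ and $A^{ij}_{rs}\neq0$, and intersecting pairs are adjacent. Its chromatic number is $\chi(i,j)$, and $\chi=\max_{i\le j}\chi(i,j)$.
\item The \emph{uni-coherence} $\tilde\mu$ is $\max_{i<j}\sum_l|A^{ij}_{ll}|$ for a deterministic model and $\max_{i<j}\E|\tr A^{ij}|$ for a random one.
\item For a random model, $\eta\le1$ is the largest possible value of $(A^{ij}_{ll})^2$ with $i<j$.
\end{itemize}
\end{definition}

For random models, CS require columns with different indices to be chosen independently. We use this in the form in which their proof uses it:
\begin{equation}\tag{I}\label{eq:indep}
\text{for each $i<j$, the variables $A^{ij}_{11},\dots,A^{ij}_{nn}$ are independent.}
\end{equation}
Pairwise independence of columns would not suffice; see the end of the Appendix.

Our analysis depends on two numbers attached to a realization of the model:
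\[
\nu=\max_i\frac{\|A^{ii}-I\|_F^2}{n},\qquad
\theta^2=\max_{r,s}\frac1{km}\sum_{i\ne j}\big(\widehat A^{ij}_{rs}\big)^2 .
\]
Here $k$ is the number of features, a multiple of $m$. The first number measures how far one row is from being standard Gaussian, and satisfies $\nu\le\min(2\mu^2,n-1)$. The second measures the average correlation between distinct rows that survives preprocessing. It has two simple bounds.

\begin{lemma}\label{lem:theta}
Let $\beta=\max_{i<j}\max_{r,s}|\widehat A^{ij}_{rs}|$ and $\tau=\max_{i<j}|\tr A^{ij}|/n$. Then $\theta\le\beta\le1$ and $\theta^2\le\tau^2+1/k$.
\end{lemma}

\subsection{Examples}

For Circulant, Toeplitz and Hankel matrices, each $P_i$ has orthonormal columns and $A^{ij}$ has zero diagonal when $i\ne j$. Hence $\nu=\theta=0$. For the core of the Fastfood transform, $P_i$ is diagonal and carries the $i$th row of $\sqrt nH$. Here $\nu=\tau=0$, so $\theta^2\le1/k$.

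\subsection{Construction of Random Feature Maps}

Let $U=D_1HD_0$, where $D_0,D_1$ are independent sign matrices. Given $\cP$, stack $k/m$ blocks $S[\cP]U$ that use independent Gaussian vectors. The model, the signs and the Gaussian vectors are mutually independent. We write $\KP$ for the estimator \eqref{eq:estimator} with this matrix, and $\KG$ for the estimator with independent $\mathcal N(0,1)$ entries. For fixed $\cP$, define
\[
\Err_d=\sup_{\|x\|,\|z\|\le1}\ \E_U\Big|\E_g\big[\KP(x,z)^d\big]-\E\big[\KG(x,z)^d\big]\Big|,
\]
where $\E_g$ averages over the Gaussian vectors. This dominates the difference $|\E\KP^d-\E\KG^d|$ estimated in the proof of CS, where the signs are averaged as well.

\section{Theoretical Results}

Under the hypothesis $\tilde\mu=o(n/\log^2n)$, Theorem~4.1 of CS asserts that for all $T,\epsilon>0$ and all large $n$,
\begin{equation}\label{eq:CS}
|\E\KP^d-\E\KG^d|=O\big(p_{gen}(T)+p_{struct}(T)+d\epsilon\big).
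\end{equation}
For random models this is asserted with probability at least $1-p_{wrong}$. The terms are
\begin{gather*}
p_{gen}(T)=\frac{4d}{\sqrt{2\pi T}}e^{-T/2}+4ne^{-(\log^2n)/8},\qquad
p_{wrong}=2\binom m2\exp\Big(-\frac{n}{8\eta\log^6n}\Big),\\
p_{struct}(T)=4\sum_{i}\chi(i,i)\exp\Big(-\frac{n}{8\mu^2\chi^2\log^6n}\Big)
+2\sum_{i\le j}\chi(i,j)\exp\Big(-\frac{\epsilon^2\sqrt n}{8\mu^2\chi^2T\log^4n}\Big),
\end{gather*}
with the convention $e^{-1/0}=0$. We prove \eqref{eq:CS} with implied constant $1$ and without the term $p_{gen}$. The parameters $m,k,t$ may depend on $n$ in any way. Proofs are collected in the Appendix.

Let $M_d$ be the supremum of $(\E|\phi(w^Tx,w^Tz)|^{2d})^{1/2}$ over all dimensions, models, rows $w$, and $x,z$ in the unit ball. This covers the unstructured case, which is $m=1$, $P_1=I$. For the Gaussian and angular kernels $M_d\le1$. In general, $M_d$ is bounded in terms of $d$ alone, as the Appendix shows.

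\begin{theorem}[Moment theorem]\label{thm:main}
Fix $d\in\mathbb N$ and $T,\epsilon>0$, and suppose that $\tilde\mu=o(n)$.
\begin{enumerate}
\item[(a)] If the model is deterministic, then for all large $n$,
\begin{equation}\label{eq:main}
\Err_d\le p_{struct}(T)+d\epsilon .
\end{equation}
\item[(b)] If the model is random and satisfies \eqref{eq:indep}, then for all large $n$ the bound \eqref{eq:main} holds with probability at least $1-p_{wrong}$, provided that either $k\ge200M_d^2/\epsilon^2$ or
\begin{equation}\tag{$*$}\label{eq:star}
\max_{i<j}\max_{r,s}\big|\E\widehat A^{ij}_{rs}\big|=o(1).
\end{equation}
\end{enumerate}
\end{theorem}

The proviso in (b) does not appear in CS, and Theorem~\ref{thm:lower} shows that their statement is false without it. It holds automatically when $k\to\infty$. It also holds for every $k$ if, for each $i<j$, the means $\E A^{ij}_{ll}$ have a common sign (for instance, if they are equal or zero), because then $|\E\widehat A^{ij}_{rs}|\le|\E\tr A^{ij}|/n\le\tilde\mu/n$.

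Theorem~\ref{thm:main} follows from an inequality that makes no assumption on the model.

\begin{theorem}[Explicit bound]\label{thm:explicit}
For every $\cP$-model and every $d\in\mathbb N$,
\[
\Err_d\le6dM_d\,\delta,\qquad\text{where}\qquad\delta^2=3\theta^2+\frac{6(1+\nu)}n .
\]
\end{theorem}

For Circulant, Toeplitz and Hankel matrices this gives $\Err_d\le15dM_d/\sqrt n$. By comparison, when $\mu\chi$ and $T$ are bounded below, the second sum in $p_{struct}$ is small only if $\epsilon$ is at least of order $n^{-1/4}\log^2n$.

The last result shows that the dependence on $\theta$ cannot be removed.

\begin{theorem}[Need for the proviso]\label{thm:lower}
Let $\phi(\xi,\zeta)=\cos(\xi-\zeta)$, and consider models with $\nu=0$.
\begin{enumerate}
\item[(a)] We have $\Err_2\ge\theta^2/(2e)$. If $k$ is bounded and \eqref{eq:indep} holds, then \eqref{eq:star} is necessary for $\Err_2$ to tend to zero in probability.
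\item[(b)] There is a random model with $m=k=2$, mutually independent columns, $\tilde\mu\le\sqrt n$ and $p_{struct}=0$, and there are fixed $x,z$ in the unit ball, such that $\E\KP^2-\E\KG^2\ge1/(100e)$ with probability tending to one.
\end{enumerate}
\end{theorem}

Part (b) contradicts \eqref{eq:CS} for large $T$ and small $\epsilon$. The gap in CS is the inference from $\tilde\mu=o(n/\log^2n)$ to $\E\sum_lA^{ij}_{ll}y_l^2=o(1)$ for flattened unit vectors $y$, which overlooks that the weights $y_l^2$ vary with $l$. For the vectors $y=H(e_r\pm e_s)/\sqrt2$, that conclusion is exactly \eqref{eq:star}.

\section{Conclusions}

The moment theorem for $\cP$-models follows from a mean square estimate for a covariance matrix of order at most $2d$. This gives a short proof, a better rate for the standard structured matrices, and the condition that random models with few features must satisfy.

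\begin{thebibliography}{99}\small
\bibitem[Ben-Basat et~al.(2026)]{BB26} R.~Ben-Basat, W.~Kuszmaul, M.~Mitzenmacher, A.~Portnoy and S.~Vargaftik. Quantizing with randomized Hadamard transforms: efficient heuristic now proven. arXiv:2605.06014, 2026.
\bibitem[Cho and Saul(2009)]{Cho09} Y.~Cho and L.~Saul. Kernel methods for deep learning. In \emph{NIPS}, 2009.
\bibitem[Choromanski and Fagan(2016)]{CF16} K.~Choromanski and F.~Fagan. Fast nonlinear embeddings via structured matrices. arXiv:1604.07356, 2016.
\bibitem[Choromanski et~al.(2016)]{Triple16} K.~Choromanski, F.~Fagan, C.~Gouy-Pailler, A.~Morvan, T.~Sarl\'os and J.~Atif. TripleSpin: a generic compact paradigm for fast machine learning computations. arXiv:1605.09046, 2016.
\bibitem[Choromanski and Sindhwani(2016)]{CS16} K.~Choromanski and V.~Sindhwani. Recycling randomness with structure for sublinear time kernel expansions. In \emph{ICML}, 2016. arXiv:1605.09049.
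\bibitem[Devroye et~al.(2018)]{DMR18} L.~Devroye, A.~Mehrabian and T.~Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.
\bibitem[Diaconis and Freedman(1984)]{DF84} P.~Diaconis and D.~Freedman. Asymptotics of graphical projection pursuit. \emph{Ann. Statist.}, 12:793--815, 1984.
\bibitem[Dirksen and Stollenwerk(2016)]{DS16} S.~Dirksen and A.~Stollenwerk. Fast binary embeddings with Gaussian circulant matrices: improved bounds. arXiv:1608.06498, 2016.
\bibitem[Hoeffding(1963)]{H63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem[Le et~al.(2013)]{LSS13} Q.~Le, T.~Sarl\'os and A.~Smola. Fastfood: approximating kernel expansions in loglinear time. In \emph{ICML}, 2013.
\bibitem[Mahabadi et~al.(2026)]{MSW26} S.~Mahabadi, S.~Silwal and T.~Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.
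\bibitem[Rahimi and Recht(2007)]{RR07} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.
\end{thebibliography}

\section{Appendix}

We begin with Lemma~\ref{lem:theta} and two elementary estimates.

\begin{proof}[Proof of Lemma~\ref{lem:theta}]
The first claim holds because $m\le k$ and $|A^{ij}_{ll}|\le1$. For the second, note that $\Gamma_l=(A^{ij}_{ll})_{i,j}$ is the Gram matrix of the $l$th columns of $P_1,\dots,P_m$, so $\tr(\Gamma_l\Gamma_{l'})\ge0$. Hence
\[
\sum_{i,j}(\widehat A^{ij}_{rs})^2=\Big\|\frac1n\sum_l\pm\Gamma_l\Big\|_F^2\le\Big\|\frac1n\sum_l\Gamma_l\Big\|_F^2\le m+m^2\tau^2 .
\]
Now divide by $km$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $Y\sim\mathcal N(0,\Sigma)$ and $Z\sim\mathcal N(0,I)$ have the same dimension. If $F(Y)$ and $F(Z)$ are square integrable, then
\[
|\E F(Y)-\E F(Z)|\le\sqrt2\,\|\Sigma-I\|_F\Big(\sqrt{\E|F(Y)|^2}+\sqrt{\E|F(Z)|^2}\Big).
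\]
\end{lemma}

\begin{proof}
If $\Sigma$ is singular, then $\|\Sigma-I\|_F\ge1$ and the claim is trivial. Otherwise let $\psi,\psi_0$ be the two densities and $\lambda_j$ the eigenvalues of $\Sigma$. The numbers $c_j=(1-\sqrt{\lambda_j})^2/(1+\lambda_j)$ lie in $[0,1]$ and satisfy $c_j\le(1-\lambda_j)^2$. Integrating in an eigenbasis,
\[
\int\sqrt{\psi\psi_0}=\prod_j\Big(\frac{2\sqrt{\lambda_j}}{1+\lambda_j}\Big)^{1/2}=\prod_j\sqrt{1-c_j}\ge1-\sum_jc_j\ge1-\|\Sigma-I\|_F^2 .
\]
Thus $\int(\sqrt\psi-\sqrt{\psi_0})^2\le2\|\Sigma-I\|_F^2$. Apply Cauchy--Schwarz to $\int(\sqrt\psi-\sqrt{\psi_0})(F\sqrt\psi+F\sqrt{\psi_0})$.
\end{proof}

\begin{lemma}\label{lem:signs}
For every $A\in\R^{n\times n}$ and all unit vectors $u,v$,
\[
\E\langle Uu,AUv\rangle^2\le\widehat A_{11}^{\,2}+2\sum_{r,s}u_r^2v_s^2\,\widehat A_{rs}^{\,2}+\frac{6\|A\|_F^2}{n^2}.
\]
\end{lemma}

\begin{proof}
For a sign matrix $D$, the constant $1$ and the products $D_{rr}D_{ss}$ with $r<s$ are orthonormal. So for any matrix $B$ and vectors $y,y'$,
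\begin{equation}\label{eq:chaos}
\E(y^TDBDy')^2\le\big(y^T\diag(B)y'\big)^2+2\sum_{r,s}y_r^2\,(y'_s)^2B_{rs}^2 .
\end{equation}
Use this for $D_1$, with $B=A$, $y=HD_0u$ and $y'=HD_0v$, and then average over $D_0$. Since $\E y_r^4=(3-2\sum_lu_l^4)/n^2\le3/n^2$, and likewise for $y'$, the last term has mean at most $6\|A\|_F^2/n^2$. The first term equals $(u^TD_0\widehat AD_0v)^2$. Apply \eqref{eq:chaos} to it once more, recalling that $\diag(\widehat A)=\widehat A_{11}I$.
\end{proof}

Next comes the explicit bound, from which the moment theorem will follow.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
\emph{The constant $M_d$.} Let $w^T=g^TP_iU$ and $\|x\|=1$. Put $\gamma=P_i^Tg$, whose coordinates are standard Gaussian, and $y=HD_0x$, a unit vector. Averaging over $D_1$ and using convexity,
\[
\E\cosh\frac{w^Tx}2=\E\prod_l\cosh\frac{\gamma_ly_l}2\le\E\exp\Big(\sum_l\frac{y_l^2\gamma_l^2}8\Big)\le\E\sum_ly_l^2e^{\gamma_l^2/8}=\frac2{\sqrt3}.
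\]
So each moment of $w^Tx$ is bounded uniformly over models and over the unit ball. The growth condition on $\phi$ then bounds $M_d$ in terms of $d$ alone.

\emph{Covariances.} Fix $x,z$ and orthonormal vectors $u_1,u_2$ whose span contains them. Given $U$, the variables $w_a^Tu_p$ are jointly Gaussian and centered. Set
\[
\Delta^{pq}_{ab}=\E_g\big[(w_a^Tu_p)(w_b^Tu_q)\big]-\mathbf 1\{a=b,\ p=q\}.
\]
This is zero if $a$ and $b$ lie in different blocks. If they are rows $i$ and $j$ of one block, it equals $\langle Uu_p,AUu_q\rangle$, with $A=A^{ii}-I$ for $i=j$ and $A=A^{ij}$ for $i\ne j$. In the first case $\widehat A=0$ and $\|A\|_F^2\le n\nu$. In the second, Cauchy--Schwarz gives
\[
\|A^{ij}\|_F^2=\tr(P_iP_i^TP_jP_j^T)\le\|A^{ii}\|_F\|A^{jj}\|_F\le n(1+\nu).
\]
There are $k/m$ blocks, so Lemma~\ref{lem:signs} and the definition of $\theta$ give, for all $p,q$,
\begin{equation}\label{eq:cov}
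\max_a\E_U(\Delta^{pq}_{aa})^2\le\delta^2,\qquad\frac1{k^2}\sum_{a,b}\E_U(\Delta^{pq}_{ab})^2\le\delta^2 .
\end{equation}

\emph{Comparison.} Draw row indices $a_1,\dots,a_d$ independently and uniformly. Then $\tilde{\mathcal K}(x,z)^d$ is the mean, over this draw, of $\prod_{\alpha=1}^d\phi(w_{a_\alpha}^Tx,w_{a_\alpha}^Tz)$. For a fixed draw, the product is a fixed function $F$ of the vector listing $w_a^Tu_1,w_a^Tu_2$ for the \emph{distinct} rows $a$ drawn. In the unstructured case this vector is $Z\sim\mathcal N(0,I)$. In the structured case, given $U$, it is $Y\sim\mathcal N(0,\Sigma)$, where
\[
\|\Sigma-I\|_F^2\le\sum_{\alpha,\alpha'=1}^d\ \sum_{p,q=1}^2\big(\Delta^{pq}_{a_\alpha a_{\alpha'}}\big)^2 .
\]
By \eqref{eq:cov}, the right side has mean at most $4d^2\delta^2$ over $U$ and the draw. By H\"older's inequality, $\E_U\E_g|F(Y)|^2$ and $\E|F(Z)|^2$ are at most $M_d^2$ for every draw. Apply Lemma~\ref{lem:gauss} given $U$ and the draw, and average over both using Cauchy--Schwarz. The result is
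\[
\Err_d\le\sqrt2\cdot2d\delta\cdot2M_d\le6dM_d\,\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider first any realization with $\nu>\sqrt n$. Some row $r$ of some $A^{ii}-I$ has squared length at least $\nu$, and so has at least $\nu$ nonzero entries. The corresponding vertices $\{r,s\}$ form a clique in $\mathcal G_{ii}$, so $\chi\ge\chi(i,i)\ge\nu$. Since also $\mu^2\ge\nu/2$,
\[
p_{struct}(T)\ge4\nu\,e^{-n/(4\nu^3)}\ge\sqrt n .
\]
As $\delta\le3$ always, Theorem~\ref{thm:explicit} gives \eqref{eq:main} once $\sqrt n\ge18dM_d$.

For all other realizations, $\delta^2\le3\theta^2+12/\sqrt n$, and it suffices to show that $6M_d\delta\le\epsilon$. In case (a) this holds for large $n$ because $\theta\le\beta\le\tilde\mu/n=o(1)$.

In case (b), each $\widehat A^{ij}_{rs}$ with $i<j$ is an average of $n$ independent variables bounded by $\sqrt\eta$. By Hoeffding's inequality, all these entries lie within $1/\log n$ of their means, except with probability at most
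\[
2\binom m2n^2\exp\Big(-\frac n{2\eta\log^2n}\Big).
\]
Since $\eta\le1$, this is at most $p_{wrong}$ for large $n$. Outside the exceptional event, $\tau\le\tilde\mu/n+1/\log n=o(1)$. If $k\ge200M_d^2/\epsilon^2$, then Lemma~\ref{lem:theta} gives $(6M_d\delta)^2\le108M_d^2/k+o(1)\le\epsilon^2$ for large $n$. If instead \eqref{eq:star} holds, then $\theta\le\beta=o(1)$, as in case (a).
\end{proof}

\noindent\textbf{Remarks.} The moment theorem is now proved. Two variants come from the same computation.
\begin{enumerate}
\item The parameters may vary with $n$. For all $n\ge4$, $T\ge1$ and $\epsilon>0$,
\[
\Err_d\le18dM_d\big(\theta+n^{-1/2}+\epsilon+p_{struct}(T)\big).
\]
If $\nu\le n\epsilon^2$, this is immediate from Theorem~\ref{thm:explicit}. Otherwise $\mu^2>n\epsilon^2/2$ and some $\chi(i,i)\ge1$, so the second sum in $p_{struct}$ exceeds $1$, and we use $\delta\le3$.
\item If $\beta$ replaces $\theta$, then \eqref{eq:cov} holds for each pair $a,b$ separately, so the comparison holds for each draw. When $\nu=0$ we have $\Sigma=I$ unless two distinct rows of one block are drawn, which for $d=2$ has probability $(m-1)/k$. For real $\phi$ the two estimators then have equal means, and their variances differ by at most $12M_2\frac{m-1}k\sqrt{3\beta^2+6/n}$.
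\end{enumerate}

It remains to justify the proviso for random models.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $r\ne s$ take $x=e_r/\sqrt2$, $z=-e_s/\sqrt2$ and $u=x-z$. Given $U$, the variables $w_a^Tu$ are standard Gaussian, and rows $i,j$ of one block have correlation $\rho_{ij}=\langle Uu,A^{ij}Uu\rangle$. Jointly Gaussian standard variables $X,X'$ with correlation $\rho$ satisfy $\E[\cos X\cos X']=e^{-1}\cosh\rho\ge e^{-1}(1+\rho^2/2)$. Also, the mean of $\rho_{ij}$ over $D_1$ is $\widehat A^{ij}_{rr}\pm\widehat A^{ij}_{rs}$, with a uniform sign determined by $D_0$. Jensen's inequality now gives
\begin{equation}\label{eq:lower}
\E\KP^2-\E\KG^2\ge\frac1{2e\,km}\sum_{i\ne j}\E\rho_{ij}^2\ge\frac1{2e\,km}\sum_{i\ne j}\Big[(\widehat A^{ij}_{rr})^2+(\widehat A^{ij}_{rs})^2\Big].
\end{equation}

(a) Maximizing over $r\neq s$ gives $\Err_2\ge\theta^2/(2e)$. If \eqref{eq:star} fails, then along a subsequence some entry $\widehat A^{ij}_{rs}$ has mean bounded away from zero. Its variance is at most $1/n$ by \eqref{eq:indep}. For bounded $k$, it follows that $\theta$ does not tend to zero in probability.

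(b) Let $h_l=nH_{l1}H_{l2}\in\{\pm1\}$, so that $\sum_lh_l=0$. Let $\omega_l,\omega'_l$ be $2n$ independent signs, each of mean $1/2$. Take $P_1$ and $P_2$ diagonal, with entries $\omega_l$ and $h_l\omega'_l$ respectively. All coherence graphs are empty, so $p_{struct}=0$. The trace of $A^{12}$ has mean zero and variance at most $n$, so $\tilde\mu\le\sqrt n$. However, $\widehat A^{12}_{12}=\frac1n\sum_l\omega_l\omega'_l$ tends to $1/4$ in probability. Whenever it exceeds $1/5$, the right side of \eqref{eq:lower} with $(r,s)=(1,2)$ exceeds $1/(100e)$.
\end{proof}

Finally, \eqref{eq:indep} cannot be weakened to pairwise independence, even for large $k$. Let $2\le m=k\le n$. With probability $n^{-1/2}$ let all the $P_i$ equal one common sign matrix, and otherwise let them be independent sign matrices. Any two columns with different indices are independent, $\tilde\mu\le2\sqrt n$, $p_{struct}=0$, and \eqref{eq:star} holds. Yet with probability at least $n^{-1/2}$, which exceeds $p_{wrong}$ for large $n$, the right side of \eqref{eq:lower} is at least $1/(4e)$.

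\end{document}
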